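# Sharp Asymptotics of Fixed-Depth Hierarchical Quantization for Gaussian Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical gradient quantization, proposed by Du, Yang and Huang for edge learning, compresses the blocks of a gradient with a small codebook and ties the blocks together with a second small codebook, the hinge. We determine how close such an architecture can come to the Shannon limit. The gradient is i.i.d. Gaussian, the rate and the number of levels $k$ are fixed, and every component codebook has at most $e^\nu$ entries. An entry may choose the block partition and the codebooks of the level below arbitrarily. We prove that, as $\nu\to\infty$ and in every dimension $d\ge\nu^4$, the least relative excess of the mean squared error over the Shannon limit is $(c_k+o(1))(\ln\nu/\nu)^{2-2^{1-k}}$, with an explicit constant $c_k$. The exponents are thus $1,\frac32,\frac74,\dots$, and each added level gives a polynomial improvement. For long blocks, a hinge that only rescales the block codewords cannot improve on exponent $1$, even if its bits are free. A hinge that also selects the block codebooks attains exponent $\frac32$, and no two-level design does better. The upper bounds use random codebooks and an explicit bit allocation.

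## I. Introduction

In federated edge learning, each device repeatedly uploads a gradient with a very large number of coefficients. Vector quantization (VQ) of the whole gradient would approach the rate-distortion limit, but its codebook is exponentially large in the dimension. Du, Yang and Huang [1] therefore proposed a hierarchy of small quantizers. The direction of each block is quantized with a Grassmannian codebook, and the vector of block norms, called the *hinge vector*, is quantized with another. They credit the hinge with recovering part of the gain of high-dimensional VQ. This work asks how much of that gain a hinge can recover when all codebooks must stay small, and how much more is available from further levels.

### A. Block Quantization of Gradients

For Gaussian gradients at low rates, the analysis in [1] places the distortion within a constant factor of the Shannon limit. It also shows that the hinge vector concentrates as the blocks grow, and its practical scheme accordingly gives the hinge no bits. Block codebooks combined with scale factors also appear in hyper-sphere quantization [2] and in recent quantizers for machine learning [3], [4]. These designs approach the Shannon limit by lengthening the block. At a fixed rate, a codebook of $e^\nu$ entries supports a block length of order $\nu$ only.

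### B. Redundancy of Structured Source Codes

The excess distortion of the best block code of length $L$ has order $\ln L/L$. For finite alphabets this is due to Pilc [5] and to Zhang, Yang and Wei [6]. For the Gaussian source, see Wyner [7], the geometric method of Sakrison [8], and the account in [9]. The case $k=1$ of our theorem is this classical law, and we do not claim it as new.

Codes whose first stage selects the codebooks of a second stage are used in universal quantization [10] and in nearest-neighbor search [11]. There the first stage adapts to an unknown or inhomogeneous distribution. Our source is known and memoryless, so the gain has a different origin. Trellis and tree codes also improve on block codes [12], [13]. In particular, Gallager [13] reaches excess $\epsilon$ for symmetric discrete sources with average computation $\exp(O(\epsilon^{-1/2}))$. Such codes make an unbounded number of nested choices. We know of no earlier determination of the redundancy for a fixed number $k\ge2$ of levels of small codebooks.

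Several of our tools are borrowed. The construction treats a quantizer as a union of channel codes, as in nested coding [14]. Those channel codes are superposition codes [15], analyzed by the random-coding union bound [16]. The recursion that produces the exponents $2-2^{1-k}$ also occurs in batched bandits [17].

### C. Contributions and Organization

Let $R>0$ be the rate in nats per coefficient, and let $D=e^{-2R}$ be the Shannon limit. Put $\alpha_j=2-2^{1-j}$. For standard Gaussian gradients, fixed $R$ and $k$, and $d\ge\nu^4$, we show that the least distortion per coefficient with $k$ levels of codebooks of size at most $e^\nu$ is

$$
D\left[1+(c_k+o(1))\Big(\frac{\ln\nu}{\nu}\Big)^{\alpha_k}\right],\qquad 
c_k=\alpha_kR^{2^{1-k}}\prod_{j=1}^{k-1}\big[(1-D^2)(\alpha_k-\alpha_j)\big]^{2^{j-k}}, \tag{1}
$$

as $\nu\to\infty$. The contributions are the following.

- **Lower Bound for All Hierarchies of Fixed Depth:** The bound allows unequal blocks, arbitrary codebooks, and partitions and bit allocations that depend on the higher-level choices. It rests on a proof that most groups of coefficients must leave a margin of their bits to the levels above them.

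- **Matching Architecture and Bit Allocation:** A random hierarchy on fixed nested blocks attains the lower bound, including the constant $c_k$, at every rate.

- **Value of the Hinge:** With two levels, the best excess has order $(\ln\nu/\nu)^{3/2}$. The scheme attaining it gives the hinge order $\sqrt{L\ln L}$ bits per block of length $L\sim\nu/R$. At that block length, a hinge that only rescales leaves an excess of order at least $\ln\nu/\nu$.

*Organization:* Section II defines the model. Section III presents the architecture, and Section IV gives the lower bound. Section V gives the bit allocation and the main theorem, and Section VI concludes. The proofs are in the Appendix.

## II. System Model and Problem Formulation

A device sends a fixed-length description of its gradient $g\in\mathbb R^d$ to a server. We use the source model under which the bit allocation of [1] is derived.

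**Assumption 1.** The coefficients of $g$ are independent standard Gaussian variables.

**Definition 1** (Hierarchical quantizer). A *level-0 codebook* on one coordinate is a real number. For $j\ge1$, a *level-$j$ codebook* on a nonempty set $A$ of coordinates is a nonempty list of at most $e^\nu$ *entries*. Each entry consists of a partition of $A$ and a level-$(j-1)$ codebook on every part. In particular, a level-1 codebook is a list of vectors in $\mathbb R^A$.

A *$k$-level quantizer of resolution $\nu$* is a nonempty *root list* of at most $e^{d/\nu^2}$ entries. Each consists of a partition of $\{1,\dots,d\}$ and a level-$k$ codebook on every part.

A *selection* chooses a root entry, then an entry in each codebook so obtained, and so on down to level 1. It determines a codeword $y\in\mathbb R^d$. The quantizer has *rate $R$* if it has at most $e^{dR}$ selections. The device sends the index of a selection whose codeword is nearest to $g$, with ties broken by a fixed rule. Any other encoder can only increase the distortion.

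The root list accommodates a short header, such as the quantized norm. The scheme of [1] has this form with $k=2$, provided its norm uses at most $d/\nu^2$ nats. Its hinge codebook is the level-2 list, and each hinge codeword assigns to every block a scaled copy of one Grassmannian codebook.

The figure of merit is

$$
\text{(Excess distortion)}\qquad \Gamma=\frac{\mathbb E\|g-y\|^2}{dD}-1,\qquad D=e^{-2R}.
$$

The problem is to find its infimum $\Gamma_k^*(\nu,d)$ over $k$-level quantizers of resolution $\nu$ and rate $R$.

Throughout, $R$ and $k$ are fixed, and

$$
\ell=\ln\nu,\qquad V=\frac{1-D^2}{2},\qquad \beta_j=\alpha_k-\alpha_j .
$$

Asymptotic notation refers to $\nu\to\infty$ and is uniform in $d$ and in the quantizer. The positive constants $c,C$ depend only on $R$, $k$ and auxiliary parameters that are held fixed. We write $\varphi_u$ for the density of $\mathcal N(0,uI)$ in any dimension, and $x_A$ for the restriction of $x$ to $A$.

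Both bounds lead to the same recursion. Suppose that, for positive constants $\theta_j$,

$$
n_1\sim\theta_1\frac{\nu}{R},\qquad n_{j+1}\sim\theta_{j+1}\,\nu\sqrt{\frac{n_j}{2V\beta_j\ell}}\quad(1\le j<k). \tag{2}
$$

Since $\alpha_{j+1}=1+\alpha_j/2$, induction shows that $n_j$ is asymptotic to a constant times $\ell(\nu/\ell)^{\alpha_j}$. Tracking the constant gives

$$
n_j=\nu^{\alpha_j+o(1)},\qquad \frac{\ln n_k}{n_k}\sim c_k\Big(\frac\ell\nu\Big)^{\alpha_k}\prod_{j=1}^k\theta_j^{-2^{j-k}}. \tag{3}
$$

## III. Hierarchical Quantization with Codebook Selection

We first record that scaling alone is not enough. The proof is the classical spherical-cap argument.

**Proposition 1** (Hinge that only rescales). *Let $d=ML$. Suppose that each of the $M$ blocks of length $L$ is reproduced by a real multiple of one of at most $e^{LR}$ fixed unit vectors. Then $\Gamma\ge(\ln L-C)/L$, even if the multiples are unquantized and cost no bits.*

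*Proof:* See Appendix A. ∎

To see what a hinge should do instead, consider the Gaussian test channel $x=y+z$ with $z\sim\mathcal N(0,DI)$. For $x,y\in\mathbb R^p$, its information density is

$$
\imath(x,y)=\ln\frac{\varphi_D(x-y)}{\varphi_1(x)}=pR+\frac{\|x\|^2}{2}-\frac{\|x-y\|^2}{2D}
=pR+\frac{\|y\|^2-p(1-D)}{2}+\Xi(y,x-y), \tag{4}
$$

where

$$
\Xi(y,z)=\langle y,z\rangle-\frac{1-D}{2D}\big(\|z\|^2-pD\big).
$$

A hinge that knows the norm of $y$ can adapt the codebook size to the first two terms on the right of (4). The last term is random, and it has the following properties.

**Lemma 1** (Fluctuation of the information density). *Fix $y\in\mathbb R^p$ and let $Z\sim\mathcal N(0,DI)$. Then $\Xi=\Xi(y,Z)$ has mean zero and variance $s^2=D\|y\|^2+p(1-D)^2/2$. Uniformly in $y$ and $m\in\mathbb R$:*

1. *$\Pr(|m+\Xi|\ge c)\ge c$;*
2. *$\Pr(m\le\Xi\le m+1)\le C/\sqrt p$;*
3. *$\Pr(\Xi\le-ts)\ge e^{-(1+o(1))t^2/2}$ when $t\to\infty$ and $p/t^2\to\infty$.*

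*Proof:* See Appendix B. ∎

Our design makes the log-size of every lower-level code smaller than its mean information density by a *margin* of several standard deviations. Each such code is then a reliable channel code, so its codewords rarely compete for the same gradient. The bits withheld as margin are spent one level higher, where they select among independent codebooks. The classical loss of $\frac12\ln(\text{length})$ nats is then paid only at the top level, where the groups are longest.

Let $k\ge2$, and take group sizes $n_1,\dots,n_k=n$ with integer ratios $M_j=n_j/n_{j-1}$. Let $\mathcal V_j$ be the partition of $\{1,\dots,n\}$ into consecutive groups of size $n_j$, and put $\mathcal V=\mathcal V_1\cup\dots\cup\mathcal V_{k-1}$. One *random top-level entry* is generated as follows.

- **Hinge vector:** Draw a uniform point on the sphere of radius $r=\sqrt{n(1-D)}$ in $\mathbb R^n$, and keep only its block norms $h=(h_v)_{v\in\mathcal V_1}$. Call $h$ *typical* if $|h_v^2-n_1(1-D)|\le\ell\sqrt{n_1}$ for every $v$. If $h$ is not typical, the entry is discarded.
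- **Block codebooks:** A level-1 codebook on $v\in\mathcal V_1$ is a list of independent uniform points on the sphere of radius $h_v$.
- **Intermediate codebooks:** For $2\le j<k$, every entry of a level-$j$ codebook on $v\in\mathcal V_j$ consists of freshly and independently drawn level-$(j-1)$ codebooks on the $M_j$ subgroups of $v$.

The top-level entry consists of independent level-$(k-1)$ codebooks on the groups in $\mathcal V_{k-1}$, all drawn with the same $h$. The group sizes and list lengths are chosen in Section V.

## IV. Distortion Analysis

This section bounds $\Gamma$ from below for an arbitrary $k$-level quantizer of rate $R$. Let $N$ be its number of selections, $T=T(g)$ the selection made by the encoder, and $y$ the corresponding codeword.

*1) Decomposition of the excess distortion:* Write $H$ for entropy, and put

$$
G=\frac{d\,\Gamma}{2},\qquad K=\mathbb E\,\mathrm{KL}\big(P_{g|T}\,\|\,\mathcal N(y,DI)\big),\qquad J=\ln N-H(T).
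$$

The conditional differential entropy of $g$ given $T$ is $\frac d2\ln(2\pi e)-H(T)$. Hence $K=H(T)-dR+G$. By (4), $\mathbb E\,\imath(g,y)=dR-G$. Since $\ln N\le dR$,

$$
K,J\ge0,\qquad K+J\le G,\qquad \mathbb E\,\imath(g,y)-\ln N=-(K+J). \tag{5}
$$

*2) Margins:* The codebooks visited by $T$ form a rooted tree. We use the same symbol $v$ for a vertex and for its set of coordinates. Let $N(v)$ be the number of selections of its codebook, with $N(v)=1$ at level 0 and $N(\mathrm{root})=N$. Define

$$
W(v)=\imath(g_v,y_v)-\ln N(v),\qquad b(v)=\ln N(v)-\sum_{u\text{ child of }v}\ln N(u).
$$

Here $W(v)$ is the margin of $v$. The number $e^{-b(v)}$ is the fraction of the selections of its codebook that use the chosen entry. Above level 0,

$$
W(v)=\sum_{u\text{ child of }v}W(u)-b(v). \tag{6}
$$

A rule that assigns to each selection a set $\mathcal C$ of its level-$j$ vertices is *predictable* if it depends only on the entries chosen above level $j$. Write $W(\mathcal C)=\sum_{v\in\mathcal C}W(v)$ and $\mathrm{sz}(\mathcal C)=\sum_{v\in\mathcal C}|v|$.

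For $\lambda,a\in(0,1]$, define

$$
\psi_\lambda(w)=\lambda w+\ln\big(1-\lambda+\lambda e^{-w}\big),\qquad 
\kappa_{\lambda,a}(v)=-\ln\mathbb E_Q\,e^{-a\psi_\lambda(W(v))}.
$$

Under $Q$, the selection is held fixed and $g$ is replaced by a sample of $\mathcal N(y,DI)$. The weighted arithmetic-geometric mean inequality gives $\psi_\lambda\ge0$, so the *cost* $\kappa_{\lambda,a}(v)$ is nonnegative.

**Lemma 2** (Margin inequalities). *For every predictable set $\mathcal C$ at a level $1\le j\le k$,*

$$
\mathbb E\sum_{v\in\mathcal C}b(v)\le\nu\,\mathbb E|\mathcal C|+G, \tag{7}
$$

$$
\mathbb E\,W(\mathcal C)\ge-G, \tag{8}
$$

$$
\mathbb E\sum_{v\in\mathcal C}\kappa_{\lambda,a}(v)\le(1+a)G+a\lambda\,\mathbb E\,W(\mathcal C). \tag{9}
$$

*Moreover, the set $\mathcal C_k$ of all level-$k$ vertices satisfies*

$$
\mathbb E\,W(\mathcal C_k)\le d/\nu^2. \tag{10}
$$

*Proof:* See Appendix C. ∎

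*3) Cost of a vertex:* Fix $\eta\in(0,\frac12)$. Starting from $\mu_0=R$, define

$$
\bar n_j=\frac{(1+\eta)\nu}{\mu_{j-1}}\quad(1\le j\le k),\qquad 
\mu_j=(1-\eta)^2\sqrt{\frac{2V\beta_j\ell}{\bar n_j}},\qquad 
\lambda_j=\frac{\nu^{-(1-\eta/2)\beta_j}}{\mu_j\bar n_j}\quad(1\le j<k).
$$

We will see that $\mu_j$ is the margin per coordinate required at level $j$. The threshold $\bar n_j$ is slightly above the largest group whose margins can be paid for with $\nu$ nats. The thresholds obey (2), with $\theta_j\to1$ as $\eta\to0$. Consequently,

$$
\bar n_j=\nu^{\alpha_j+o(1)},\qquad \mu_j=\nu^{-\alpha_j/2+o(1)},\qquad \lambda_j\mu_j=\nu^{-\alpha_k+\eta\beta_j/2+o(1)}. \tag{11}
$$

Call a vertex *weak* if $|v|>\ell^4$ and $\|y_v\|^2<(1-\eta)(1-D)|v|$.

**Lemma 3** (Cost per coordinate). *The following hold for large $\nu$.*

1. *If $1\le j<k$, $|v|\le\bar n_j$ and $v$ is not weak, then $\kappa_{\lambda_j,1}(v)\ge\lambda_j\mu_j|v|$.*
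2. *If $a\in(0,1]$ is fixed and $|v|\le\bar n_k$, then $\kappa_{1/2,a}(v)\ge(1-o(1))\,|v|\ln\bar n_k/(2\bar n_k)$.*

*Proof:* See Appendix D. ∎

The partitions may depend on the gradient. The next lemma controls the bias that this can introduce.

**Lemma 4** (Coordinate sets of small entropy). *Suppose $G=o(d)$, and let $A=A(T)$ be a set of coordinates with $H(A)=o(d)$. Then*

$$
\mathbb E\,\imath(g_A,y_A)=R\,\mathbb E|A|+o(d),\qquad \mathbb E\|y_A\|^2=(1-D)\,\mathbb E|A|+o(d).
$$

*Proof:* See Appendix E. ∎

*4) Lower bound:* Applying these lemmas level by level shows that, in a nearly optimal quantizer, almost all coordinates lie in top-level groups of size at most $\bar n_k$. The second part of Lemma 3 then gives the bound.

**Proposition 2** (Lower bound). *Under Assumption 1, in every dimension $d$, every $k$-level quantizer of resolution $\nu$ and rate $R$ satisfies $\Gamma\ge(c_k-o(1))(\ell/\nu)^{\alpha_k}$.*

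*Proof:* See Appendix F. ∎

## V. Quantization Bit Allocation

We now choose the parameters of the architecture of Section III. The margins are just large enough for a union bound over the groups inside one top-level entry. A small fraction of gradients needs larger margins in a few groups. These gradients are served by additional top-level entries, in which the affected groups form a *patch*.

> **Scheme 1** (Bit allocation for $k\ge2$, in nats). Fix $\eta\in(0,\frac12)$, and put $\gamma=\eta\beta_{k-1}/2$ and $P=\lceil2/\gamma\rceil$.
>
> *Group sizes and margins.* Let $n_1=\lfloor(1-\eta)\nu/R\rfloor$. For $1\le j<k$, let
> $$m_j=(1+\eta)\sqrt{2V\beta_j\ell\,n_j},\qquad M_{j+1}=\lfloor(1-\eta)\nu/m_j\rfloor,\qquad n_{j+1}=M_{j+1}n_j .$$
>
> *Patches.* A patch is a set $\Pi\subseteq\mathcal V$ with $|\Pi|\le kP$. For $v\in\mathcal V_j$, let $\delta_v=\ell\sqrt{n_j}$ if $v\in\Pi$, and $\delta_v=0$ otherwise. Put $\delta(\Pi)=\sum_v\delta_v$.
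>
> *Lower levels.* In a top-level entry with hinge vector $h$ and patch $\Pi$, every codebook on $v\in\mathcal V_j$ has $\lfloor e^{B_v-\delta_v}\rfloor$ entries, where
> $$B_v=n_1R+\tfrac12\big(h_v^2-n_1(1-D)\big)-m_1\quad(j=1),\qquad B_v=M_jm_{j-1}-m_j\quad(2\le j<k).$$
>
> *Top level.* For each patch $\Pi$, draw $\lfloor w_\Pi\,e^{M_km_{k-1}+\delta(\Pi)}\rfloor$ independent top-level entries. Here $w_\emptyset=\frac12$, and $w_\Pi=\frac12(n+1)^{-kP}$ for $\Pi\ne\emptyset$.

If all entries are discarded, we use the single codeword zero. For $k=1$, the codebook is simply $\lfloor e^{nR}\rfloor$ independent uniform points on the sphere of radius $r$, with $n=\lfloor(1-\eta)\nu/R\rfloor$. In either case, the level-$k$ codebook is used on $\lfloor d/n\rfloor$ disjoint groups of coordinates. The remaining coordinates are reproduced by zero, and the root list has one entry.

**Proposition 3** (Distortion of the scheme). *For large $\nu$ and $d\ge\nu^4$, this construction is a $k$-level quantizer of resolution $\nu$ and rate $R$. Under Assumption 1, some realization of it satisfies $\Gamma\le(1+o(1))\ln n_k/n_k$.*

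*Proof:* See Appendix G. ∎

**Theorem 1** (Optimal excess distortion). *Fix $R>0$ and $k\ge1$, and let Assumption 1 hold. As $\nu\to\infty$, uniformly over $d\ge\nu^4$,*

$$
\Gamma_k^*(\nu,d)=(c_k+o(1))\Big(\frac{\ln\nu}{\nu}\Big)^{2-2^{1-k}},
$$

*where $c_k$ is given by (1).*

*Proof:* The lower bound is Proposition 2. The group sizes of the construction obey (2), with $\theta_j\to1$ as $\eta\to0$. The upper bound therefore follows from Proposition 3 and (3). ∎

For one and two levels, the theorem reads

$$
\Gamma_1^*\sim R\,\frac{\ln\nu}{\nu},\qquad \Gamma_2^*\sim\frac32\sqrt{\frac{R(1-D^2)}{2}}\Big(\frac{\ln\nu}{\nu}\Big)^{3/2}.
$$

**Remark 1** (Comparison with a rescaling hinge). When almost all bits go to block codebooks of size $e^\nu$, the block length is $L\sim\nu/R$. Proposition 1 then gives $\Gamma\ge(1-o(1))\Gamma_1^*$ for the architecture of [1]. Scheme 1 with $k=2$ has essentially the same block length. It moves about $\sqrt{VL\ln L}$ nats per block, a vanishing fraction of the rate, to the hinge. This divides the excess by a factor of order $\sqrt{L/\ln L}$, and Theorem 1 shows that no two-level design gains more.

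The exponents persist if complexity is measured by the total work of the search. For a quantizer with one root entry, let its *load* be the maximum, over coordinates, of the total number of entries in all codebooks containing that coordinate. A nearest codeword is found by one bottom-up pass that adds squared errors within entries and minimizes within lists. This takes $O(d\cdot\text{load})$ operations.

**Corollary 1** (Depth and search cost). *Fix $R$ and $k$, and let Assumption 1 hold. As $\epsilon\to0$ with $d\ge\epsilon^{-5}$, the least load of a $k$-level quantizer with one root entry, rate $R$ and $\Gamma\le\epsilon$ is*

$$
\exp\Big(\Theta\big(\epsilon^{-1/\alpha_k}\ln(1/\epsilon)\big)\Big).
$$

*Proof:* Since $\Gamma_k^*$ is nonincreasing in $\nu$ among quantizers with one root entry, Propositions 2 and 3 show that the least resolution is $\Theta(\epsilon^{-1/\alpha_k}\ln(1/\epsilon))$. A load of $S$ implies resolution at most $\ln S$. Resolution $\nu$ implies a load of at most $ke^{k\nu}$. ∎

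## VI. Concluding Remarks

For Gaussian gradients and a fixed number of levels, we have found the leading term of the distortion penalty for keeping every codebook small. A hinge can recover a polynomial factor of that penalty by selecting codebooks, and each further level recovers a smaller polynomial factor.

The results are asymptotic in the resolution and make no prediction for the short blocks simulated in [1]. They concern distortion and do not address the convergence of training. The optimal codebooks are random and are stored explicitly. It remains open whether an explicit family, such as structured rotations of one Grassmannian codebook, attains the same exponents.

## Appendix

### A. Proof of Proposition 1

Since $\Gamma\ge-1$, we may assume that $L$ is large. Let $\theta$ be the angle between a block and the nearest codeword line. The squared error is at least the squared norm of the block times $\sin^2\theta$, and these two factors are independent. Hence $D(1+\Gamma)\ge\mathbb E\sin^2\theta$.

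For a single line, the squared sine has the $\mathrm{Beta}(\frac{L-1}{2},\frac12)$ law. For $u\le(1+D)/2$, it is at most $u$ with probability at most $CL^{-1/2}u^{(L-1)/2}$. Put $u_0=DL^{1/(L-1)}$. A union bound over at most $D^{-L/2}$ lines gives $\Pr(\sin^2\theta\le u)\le C(u/u_0)^{(L-1)/2}$ for $u\le u_0$. Integrating over $[0,u_0]$,

$$
\mathbb E\sin^2\theta\ge u_0\Big(1-\frac{2C}{L+1}\Big)\ge D\Big(1+\frac{\ln L-C'}{L}\Big).
$$

### B. Proof of Lemma 1

By rotation invariance, we may take all coordinates of $y$ equal. Then $\Xi$ is a sum of $p$ i.i.d. linear combinations of the uncorrelated centered variables $Z_i$ and $Z_i^2-D$. This gives the mean and the variance. All norms on a two-dimensional space are equivalent, so the standardized fourth moment of a summand is bounded uniformly in $y$.

It follows that $\mathbb E(m+\Xi)^4\le C(m^2+s^2)^2$. Since $s\ge c\sqrt p$, the Paley–Zygmund inequality gives part 1, and the Berry–Esseen theorem gives part 2.

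For part 3, fix $u>0$ and split the summands into $q=\lceil t^2/u^2\rceil$ groups whose sizes differ by at most one. The sizes tend to infinity. By the Berry–Esseen theorem, each group sum lies below $-(u+1)$ times its standard deviation with probability at least $\frac12\Phi(-u-1)$, where $\Phi$ is the normal distribution function. If all group sums do so, then $\Xi\le-(1-o(1))(u+1)\sqrt q\,s\le-ts$. Thus $\Pr(\Xi\le-ts)\ge(\frac12\Phi(-u-1))^q$. Letting $u\to\infty$ proves the claim.

### C. Proof of Lemma 2

*1) Proof of (7) and (10).* A uniform selection can be generated from the top down, by choosing each entry with its probability $e^{-b(v)}$. Modify this procedure by choosing uniformly from the list at the vertices of $\mathcal C$. Predictability makes this a well-defined law $q$ on selections, and

$$
\ln\big(Nq(T)\big)\ge\sum_{v\in\mathcal C}\big(b(v)-\nu\big).
$$

Gibbs' inequality gives $\mathbb E\ln q(T)\le-H(T)$. The expectation of the right side is therefore at most $J\le G$, which is (7).

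The same argument at the root gives $\mathbb E\,b(\mathrm{root})\le d/\nu^2+J$. By (5) and (6), $\mathbb E\,W(\mathcal C_k)=-(K+J)+\mathbb E\,b(\mathrm{root})\le d/\nu^2$.

*2) Proof of (8).* Let $f$ be the density of the following random vector. Draw a uniform selection and add $\mathcal N(0,DI)$ noise to its codeword. Then, independently for each $v\in\mathcal C$ and with probability $\lambda$, replace the coordinates in $v$ by fresh standard Gaussian variables.

The density $f$ is an average over selections. Keep only the selections that agree with $T$ except for the choices made at or below the vertices of $\mathcal C$. By predictability, they all have the same set $\mathcal C$, so their contribution factorizes over $v\in\mathcal C$. The factor for $v$ is a sum over $N(v)$ selections, and it is at least

$$
(1-\lambda)\varphi_D(g_v-y_v)+\lambda N(v)\varphi_1(g_v)=\varphi_D(g_v-y_v)\big(1-\lambda+\lambda e^{-W(v)}\big).
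$$

Consequently,

$$
\frac{f(g)}{\varphi_1(g)}\ge\frac{e^{\imath(g,y)}}{N}\prod_{v\in\mathcal C}\big(1-\lambda+\lambda e^{-W(v)}\big).
$$

Since $g$ has density $\varphi_1$, the logarithm of the left side has nonpositive expectation. With (5), this gives

$$
\mathbb E\sum_{v\in\mathcal C}\ln\big(1-\lambda+\lambda e^{-W(v)}\big)\le G. \tag{12}
$$

The case $\lambda=1$ is (8).

*3) Proof of (9).* We use the entropy inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^F$. Apply it conditionally on $T$, with $F=-a\sum_{v\in\mathcal C}\psi_\lambda(W(v))$. The vertices of $\mathcal C$ are disjoint, so their margins are independent under $Q$. Averaging over $T$ gives

$$
\mathbb E\sum_{v\in\mathcal C}\kappa_{\lambda,a}(v)\le K+a\,\mathbb E\sum_{v\in\mathcal C}\psi_\lambda(W(v)).
$$

By (12), the last expectation is at most $G+\lambda\,\mathbb E\,W(\mathcal C)$. Since $K\le G$, (9) follows.

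### D. Proof of Lemma 3

Under $Q$ we have $W(v)=m+\Xi$, where $m$ is a constant and $\Xi$ is as in Lemma 1 with $p=|v|$. Note that $\psi_{1/2}(w)=\ln\cosh(w/2)$. For $\lambda\le\frac12$,

$$
\psi_\lambda(w)\ge2\lambda\,\psi_{1/2}(w),\qquad \psi_\lambda(w)\ge\lambda(w-2),\qquad \psi_\lambda(w)\ge\ln\lambda-(1-\lambda)w. \tag{13}
$$

The first bound holds because $\psi_\lambda$ is concave in $\lambda$ and vanishes at $\lambda=0$. The other two follow by dropping $\lambda e^{-w}$ or $1-\lambda$ inside the logarithm.

*1) Proof of part 1.* Write $\lambda=\lambda_j$, $W=W(v)$ and $\kappa=\kappa_{\lambda,1}(v)$. Then $\lambda=\nu^{-\Theta(1)}$ and $\kappa\ge\mathbb E_Q[1-e^{-\psi_\lambda(W)}]$.

If $p\le\ell^4$, part 1 of Lemma 1 and the first bound in (13) give $\kappa\ge c\lambda$. This suffices, because $\mu_j\ell^4\to0$.

Now let $p>\ell^4$. Since $v$ is not weak, $s^2\ge(1-\eta)Vp$. Put $t=\sqrt{2(1-\eta)\beta_j\ell}$.

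Suppose first that $m\le ts$. By part 3 of Lemma 1,

$$
Q(W\le-s)\ge Q\big(\Xi\le-(t+1)s\big)\ge\nu^{-(1-\eta)\beta_j-o(1)}.
$$

Since $s\ge c\ell^2$, the third bound in (13) gives $\psi_\lambda(W)\ge1$ on this event. For large $\nu$, therefore, $\kappa\ge\nu^{-(1-\eta/2)\beta_j}=\lambda\mu_j\bar n_j\ge\lambda\mu_jp$.

Suppose instead that $m>ts$. By Chebyshev's inequality, with $Q$-probability at least $1-1/t$,

$$
W\ge w_0:=(t-\sqrt t)\sqrt{(1-\eta)Vp}.
$$

Here $w_0\to\infty$ and $\lambda w_0\le C\lambda\mu_j\bar n_j\to0$. The second bound in (13) gives

$$
\kappa\ge(1-o(1))\lambda w_0=(1-o(1))(1-\eta)\lambda\sqrt{2V\beta_j\ell\,p}\ \ge\ \lambda\mu_j\sqrt{\bar n_jp}\ \ge\ \lambda\mu_jp .
$$

*2) Proof of part 2.* Part 1 of Lemma 1 gives $\kappa_{1/2,a}(v)\ge c$, which suffices when $p\le\bar n_k/\ell^2$. Next, $e^{-a\psi_{1/2}(w)}\le2e^{-a|w|/2}$. Summing part 2 of Lemma 1 over unit intervals gives $\kappa_{1/2,a}(v)\ge\frac12\ln p-C$. For $\bar n_k/\ell^2<p\le\bar n_k$, this equals $(1-o(1))\frac12\ln\bar n_k$, which suffices.

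### E. Proof of Lemma 4

Talagrand's inequality [18] states that a law $P$ on $\mathbb R^d$ can be coupled with $\mathcal N(m,uI)$ so that the expected squared distance is at most $2u\,\mathrm{KL}(P\|\mathcal N(m,uI))$.

Apply it conditionally on $A$. The average divergence of $P_{g|A}$ from $\mathcal N(0,I)$ is $H(A)$. Hence there is a standard Gaussian vector $g'$, independent of $A$, with $\mathbb E\|g-g'\|^2\le2H(A)=o(d)$.

Now apply it conditionally on $T$. There is a vector $Z\sim\mathcal N(0,DI)$, independent of $T$, with $\mathbb E\|g-y-Z\|^2\le2DK=o(d)$.

The triangle inequality in $L^2$ then gives

$$
\mathbb E\|g_A\|^2=\mathbb E|A|+o(d),\qquad \mathbb E\|g_A-y_A\|^2=D\,\mathbb E|A|+o(d),
$$

$$
\mathbb E\|y_A\|^2+D\,\mathbb E|A|=\mathbb E\|y_A+Z_A\|^2=\mathbb E\|g_A\|^2+o(d).
$$

Together with (4), these prove both claims.

### F. Proof of Proposition 2

We may assume $\Gamma\le c_k(\ell/\nu)^{\alpha_k}$. By (11),

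$$
G+d/\nu^2=o(\mu_jd)\quad(0\le j<k),\qquad G/\lambda_j=o(\mu_jd)\quad(1\le j<k). \tag{14}
$$

Call the root *heavy*. For $1\le j\le k$, call a level-$j$ vertex heavy if its parent is heavy and $|v|>\bar n_j$. For $0\le j\le k$, let $\mathcal C_j$ be the set of level-$j$ vertices with a heavy parent. For $j\ge1$, split $\mathcal C_j$ into its heavy vertices $\mathcal H_j$ and the rest, $\mathcal L_j$. The coordinates of a vertex are determined by the choices above it, so all these sets are predictable. Also, $\mathrm{sz}(\mathcal C_{j-1})=\mathrm{sz}(\mathcal H_j)$.

Let $\Omega$ record the entries chosen at the root and at the heavy vertices of levels $2,\dots,k$. There are at most $d/\bar n_j$ heavy vertices at level $j$. Hence

$$
H(\Omega)\le\frac{d}{\nu^2}+\nu\sum_{j=2}^k\frac{d}{\bar n_j}=o(d).
$$

The record $\Omega$ determines the coordinate sets of the vertices in every $\mathcal C_j$.

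We prove by induction that

$$
\mathbb E\,W(\mathcal C_j)\ge\mu_j\big(\mathbb E\,\mathrm{sz}(\mathcal C_j)-o(d)\big),\qquad 0\le j<k. \tag{15}
$$

For $j=0$, this is Lemma 4 applied to the coordinates in $\mathcal C_0$.

*1) Heavy vertices.* Let $1\le j\le k$, and assume (15) at level $j-1$. We have $\nu|\mathcal H_j|\le\mu_{j-1}\mathrm{sz}(\mathcal H_j)/(1+\eta)$. Thus (6), (7) and (14) give

$$
\mathbb E\,W(\mathcal H_j)\ge\mu_{j-1}\Big(\frac{\eta}{1+\eta}\,\mathbb E\,\mathrm{sz}(\mathcal H_j)-o(d)\Big). \tag{16}
$$

If $j<k$, take a convex combination of (16) and the bound $\mathbb E\,W(\mathcal H_j)\ge-G$ from (8). Give (16) the weight $(1+\eta)\mu_j/(\eta\mu_{j-1})$, which tends to zero. The result is

$$
\mathbb E\,W(\mathcal H_j)\ge\mu_j\big(\mathbb E\,\mathrm{sz}(\mathcal H_j)-o(d)\big). \tag{17}
$$

*2) The other vertices.* Let $1\le j<k$, and let $A$ be the union of the weak vertices in $\mathcal L_j$. It is determined by $\Omega$ and at most $d/\ell^4$ further bits, so $H(A)=o(d)$. By definition, $\|y_A\|^2\le(1-\eta)(1-D)|A|$. Lemma 4 therefore forces $\mathbb E|A|=o(d)$.

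Apply (9) with $\lambda=\lambda_j$ and $a=1$. Part 1 of Lemma 3 and the nonnegativity of the costs give

$$
\lambda_j\mu_j\big(\mathbb E\,\mathrm{sz}(\mathcal L_j)-o(d)\big)\le2G+\lambda_j\,\mathbb E\,W(\mathcal L_j).
$$

Divide by $\lambda_j$, use (14), and add (17). This proves (15) at level $j$.

*3) Top level.* By (10), and by (8) applied to $\mathcal L_k$,

$$
\mathbb E\,W(\mathcal H_k)\le d/\nu^2+G=o(\mu_{k-1}d).
$$

Comparing with (16) shows that $\mathbb E\,\mathrm{sz}(\mathcal H_k)=o(d)$. Hence $\mathbb E\,\mathrm{sz}(\mathcal L_k)=(1-o(1))d$.

Finally, apply (9) to $\mathcal C_k$ with $\lambda=\frac12$ and a fixed $a$. By (10) and part 2 of Lemma 3,

$$
(1-o(1))\,\frac{d\ln\bar n_k}{2\bar n_k}\le(1+a)\frac{d\,\Gamma}{2}+\frac{d}{\nu^2}.
$$

The last term is negligible because $\alpha_k<2$. Use (3), and then let $a$ and $\eta$ tend to zero.

### G. Proof of Proposition 3

Let $k\ge2$. The case $k=1$ is treated at the end.

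*1) Resolution and rate.* By (3), $m_j=o(\nu)$ and $\delta(\Pi)=o(\nu)$. Every list below the top therefore has $e^{(1-\eta)\nu+o(\nu)}$ entries. There are at most $(n+1)^{kP}$ patches, so $\sum_\Pi w_\Pi\le1$ and the top list has at most $e^{(1-\eta)\nu+o(\nu)}$ entries. The resolution is thus at most $\nu$.

Induction on $j$ shows that the number $N(v)$ of selections of a codebook on $v\in\mathcal V_j$ satisfies

$$
\ln N(v)\le n_jR+\frac12\Big(\sum_{u\in\mathcal V_1,\,u\subseteq v}h_u^2-n_j(1-D)\Big)-m_j-\delta_v. \tag{18}
$$

Since $\sum_uh_u^2=n(1-D)$, the same telescoping shows that a retained top-level entry has at most

$$
N_\Pi=\exp\big(nR-M_km_{k-1}-\delta(\Pi)\big)
$$

selections. It has at least $N_\Pi/2$, because at most $n$ exponentially large numbers are rounded down. Summing over the top list gives at most $e^{nR}$ selections.

*2) Comparison with Gaussian laws.* For $\|x\|^2=n$ and $1\le s\le\ell^2$, let $\mathcal B_s(x)$ be the set of $y$ with $\|y\|=r$ whose angle $\theta$ with $x$ is acute and satisfies

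$$
D\Big(1+\frac{s-1}{n}\Big)\le\sin^2\theta\le D\Big(1+\frac sn\Big).
$$

For uniform $y$, the density of $\theta$ is at least $c\sqrt n\sin^{n-2}\theta$. The band has angular width at least $c/n$. Therefore

$$
\Pr\big(y\in\mathcal B_s(x)\big)\ge c\,n^{-1/2}e^{-nR+s/2},\qquad \|x-y\|^2\le D(n+s)+O(1)\ \text{ on }\mathcal B_s(x). \tag{19}
$$

Put $\sigma^2=D(1-D)$, and let $Y\sim\mathcal N((1-D)x,\sigma^2I)$. We need two bounds of the type used by Diaconis and Freedman [19]. Let $A$ be a set of at most $n/2$ coordinates.

- (a) If $x$ is uniform on the sphere of radius $\sqrt n$, the density of $x_A$ is at most $C\varphi_1$.
- (b) If $x$ is fixed with $\|x_A\|^2\le n/2$, and $y$ is uniform on $\mathcal B_s(x)$, the density of $y_A$ is at most $C$ times that of $Y_A$.

For (a), view $x$ as a Gaussian vector conditioned on its norm. The density ratio is a value of the $\chi^2_{n-|A|}$ density divided by the $\chi_n^2$ density at $n$. The numerator is at most $C/\sqrt n$, and the denominator is at least $c/\sqrt n$.

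For (b), put $U=Y-(1-D)x$. The density of $Y$ depends only on $\langle x,Y\rangle$ and $\|Y\|$. Given its angle, $y$ therefore has the law of $Y$ conditioned on a value of $(\langle x,U\rangle,\|U\|^2)$. That value is $(0,n\sigma^2)+O(\ell^2)$. The joint density of this pair at $(u_1,u_2)$ is the $\mathcal N(0,\sigma^2\|x\|^2)$ density at $u_1$ times the $\sigma^2\chi^2_{n-1}$ density at $u_2-u_1^2/\|x\|^2$. It is at least $c/n$ at the value in question. By the same formula, the density of the corresponding pair on the complement of $A$ is at most $C/n$ everywhere. Bayes' rule gives (b).

*3) Most gradients need no patch.* For $v\in\mathcal V_j$, put $m_j'=(1+\eta/2)\sqrt{2V\beta_j\ell\,n_j}$ and

$$
\epsilon_v(x)=\Pr\big(\Xi(Y_v,x_v-Y_v)\le-m_j'\big).
$$

This depends only on $x_v$. If $x$ is standard Gaussian, then $Y$ and $x-Y$ are independent, with coordinate variances $1-D$ and $D$. In that case $\Xi(Y_v,x_v-Y_v)$ is a sum of $n_j$ i.i.d. centered variables with variance $V$ and an exponential moment. The Chernoff bound gives

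$$
\Pr\big(\Xi(Y_v,x_v-Y_v)\le-u\big)\le\exp\Big(-(1-o(1))\frac{u^2}{2Vn_j}\Big)\qquad\text{for }0\le u=o(n_j). \tag{20}
$$

Since $|\mathcal V_j|=\nu^{\beta_j+o(1)}$, the Gaussian mean of $\sum_{v\in\mathcal V_j}\epsilon_v(x)$ is at most $\nu^{-\gamma}$.

Let $\epsilon_0(x)$ be the sum of the following terms:

- $\Pr\big(\Xi(Y_v,x_v-Y_v)\le-\ell\sqrt{|v|}\big)$, for $v\in\mathcal V$;
- $\Pr\big(\big|\|Y_v\|^2-n_1(1-D)\big|>\ell\sqrt{n_1}\big)$, for $v\in\mathcal V_1$;
- the indicator of $\|x_v\|^2>n/2$, for $v\in\mathcal V$.

By (20) and chi-squared tail bounds, its Gaussian mean is at most $e^{-c\ell^2}$. Each term depends on one group only. By (a), all these means increase by at most a constant factor when $x$ is uniform on the sphere of radius $\sqrt n$, as we assume from now on.

Call $x$ *$\Pi$-good* if $\epsilon_0(x)+\sum_{v\notin\Pi}\epsilon_v(x)\le c_0$, where $c_0<1$ is a constant fixed in step 4. Markov's inequality gives

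$$
\Pr(x\text{ is not }\emptyset\text{-good})=O(\nu^{-\gamma}). \tag{21}
$$

Let $\rho_j$ be the sum of $\epsilon_v(x)$ over $\mathcal V_j$ after its $P$ largest terms are removed. Choosing distinct indices one at a time shows that

$$
\rho_j^{P+1}\le\sum_{\substack{v_0,\dots,v_P\in\mathcal V_j\\ \text{distinct}}}\ \prod_{i=0}^P\epsilon_{v_i}(x).
$$

Each product depends on $(P+1)n_j\le n/2$ coordinates, and its factors are independent under the Gaussian law. By (a), $\mathbb E\rho_j^{P+1}\le C\nu^{-\gamma(P+1)}\le C\nu^{-2}$. The removed groups form a patch, so Markov's inequality gives

$$
\Pr(x\text{ is }\Pi\text{-good for no patch }\Pi)=O(\nu^{-2}). \tag{22}
$$

*4) Success probability of one entry.* Fix a $\Pi$-good $x$, and draw a top-level entry with patch $\Pi$. Let $y$ be the codeword of the selection that takes the first entry in every list. Given $h$, it is uniform on the product of the spheres of radii $h_u$. We define $y$ in the same way when $h$ is not typical. Unconditionally, $y$ is then uniform on the sphere of radius $r$.

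Let $h$ be typical. A *rival at $v$* is a selection of the visited codebook on $v$ that uses an entry other than the first at $v$. There are at most $N(v)$ rivals. Given $h$, the codeword $y'$ of each rival is independent of $y$ and has the same law as $y_v$. Say that the rival *wins* if $\|x_v-y'\|\le\|x_v-y_v\|$. If no rival wins at any $v\in\mathcal V$, induction on the level shows that the first selection is the unique nearest selection to $x$ in this top-level entry.

For a uniform unit vector $S\in\mathbb R^{n_1}$, put

$$
f_t(z)=\mathbb E\,\varphi_D(z-tS)=\varphi_D(z)\,e^{-t^2/(2D)}\,\mathbb E\cosh\big(t\langle z,S\rangle/D\big).
$$

The last factor increases with $t\ge0$. Hence $f_t\ge e^{-1/(2D)}f_{h_u}$ when $h_u^2\le t^2\le h_u^2+1$. The density $\varphi_1$ is the mixture of the $f_t$ with $t^2\sim(1-D)\chi^2_{n_1}$. For typical $h$, that interval has probability at least $e^{-C\ell^2}$. It follows that $f_{h_u}\le e^{C\ell^2}\varphi_1$.

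Apply Markov's inequality to $\varphi_D(x_v-y')$, and then use (4) and (18). For $v\in\mathcal V_j$, this gives

$$
\Pr(\text{some rival wins at }v\mid y)\le N(v)\,e^{C\ell^2n_j/n_1-\imath(x_v,y_v)}\le\exp\Big(C\ell^2\frac{n_j}{n_1}-m_j-\delta_v-\Xi(y_v,x_v-y_v)\Big).
$$

Since $\alpha_j-1<\alpha_j/2$, we have $\ell^2n_j/n_1=o(m_j)$. The right side is therefore at most $e^{-\ell^2}$ unless $\Xi(y_v,x_v-y_v)\le-m_j'-\delta_v$.

Now condition on $y\in\mathcal B_s(x)$. Because $\epsilon_0(x)<1$, bound (b) applies to every $v\in\mathcal V$. The conditional probability that $h$ is not typical, or that some rival wins, is at most

$$
C\Big(\epsilon_0(x)+\sum_{v\notin\Pi}\epsilon_v(x)\Big)+ne^{-\ell^2}\le\frac12,
$$

provided $c_0$ is small enough.

For each selection of the entry, consider the event that it is the unique nearest one and that its codeword lies in $\mathcal B_s(x)$. These events are disjoint, and by symmetry they have equal probability given $h$. There are at least $N_\Pi/2$ of them when $h$ is typical. By (19), the entry is retained and has a codeword in $\mathcal B_s(x)$ with probability at least $cN_\Pi n^{-1/2}e^{-nR+s/2}$.

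The top-level entries are independent. Therefore

$$
\Pr\big(\text{no codeword lies in }\mathcal B_s(x)\big)\le\exp\big(-c\,w_\Pi\,n^{-1/2}e^{s/2}\big). \tag{23}
$$

*5) Distortion.* If $x$ is $\emptyset$-good, take $s=\ln n+4\ln\ell$. If it is good only for some other patch, take $s=\ell^2$. In both cases, (23) is at most $e^{-c\ell^2}$. The squared error never exceeds $4n$. Averaging over $x$ and the codebook, and using (19), (21) and (22),

$$
\mathbb E\min_y\|x-y\|^2\le D(n+\ln n+4\ln\ell)+O(1)+O(\nu^{-\gamma}\ell^2)+O(n\nu^{-2})=D\big(n+(1+o(1))\ln n\big).
$$

A standard Gaussian vector in $\mathbb R^n$ equals $\tau x$, where $\tau$ is independent of $x$, $\mathbb E\tau^2=1$ and $1-1/n\le\mathbb E\tau\le1$. Using the codeword chosen for $x$ increases the expected squared error by $2(1-\mathbb E\tau)\,\mathbb E\langle x,y\rangle\le2$. The leftover coordinates add at most $n/d=o(1/n)$ to the distortion per coefficient, since $d\ge\nu^4$. Hence some realization satisfies $\Gamma\le(1+o(1))\ln n/n$.

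For $k=1$, inequality (23) with $w_\Pi=1$ follows directly from (19) for every $x$, and step 5 applies unchanged.
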